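# ON A SHORT CONSTRUCTION OF THE ADMISSIBLE CONVERGENCE CURVES OF RESTARTED GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duintjer Tebbens and Meurant found that the only restriction on a finite, positive, non-increasing convergence curve of restarted GMRES is that stagnation at the end of a cycle recurs at the start of the next one. We give a short, self-contained proof, based on one recursion for polynomials. Suppose that the order of the matrix exceeds the number of iterations not forced to stagnate by this restriction. Then the construction prescribes the residual norms, the spectrum, and the Ritz values of those iterations, a zero Ritz value occurring exactly at stagnation. This bound on the order is sharp. When the last cycle ends in stagnation, it corrects the slightly weaker bound stated in the original preprint. Under the original hypotheses, residual norms and spectrum can still be prescribed.

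**Key words.** restarted GMRES, prescribed convergence, stagnation, Ritz values, kernel polynomials

**AMS subject classifications.** 65F10, 65F15

## 1. Introduction.

Consider a linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n .$$

Started from a residual $s$, the GMRES method [7] finds in its $i$th step the shortest vector of the form $p(A)s$, where $p$ has degree at most $i$ and $p(0)=1$. Full GMRES takes $s=b$ and lets $i$ grow. The restarted method GMRES($m$) works in cycles of $m$ steps, each cycle starting from the last residual of the preceding one.

Greenbaum, Pták and Strakoš [5] proved that full GMRES can follow any non-increasing curve with any nonzero eigenvalues. Duintjer Tebbens and Meurant [1] added the Ritz values. For GMRES($m$), Vecharynski and Langou [10] prescribed the spectrum and the residual norms at the ends of the cycles. Schweitzer [8] obtained related results for restarted FOM.

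The steps inside the cycles were treated by Duintjer Tebbens and Meurant [2]. They showed that stagnation at the end of a cycle is mirrored in the next cycle [2, Theorem 2.6]. In the absence of such stagnation, they prescribed the Hessenberg matrices of all cycles by solving for the columns of a large Hessenberg matrix [2, Theorem 3.1]. Their general statement [2, Proposition 3.3] allows stagnation, and is supported by an outline of how the construction should be adapted. A journal article on the subject is [3]. We have not seen it, and our comparisons concern the preprint [2].

The simplest treatment known to us is Soodhalter's [9]. It contains a short proof of mirroring, which we use. Its existence proof [9, Theorem 3.6] takes a Hessenberg matrix for each cycle from the theory of full GMRES, expands the last residual of the cycle in the Arnoldi basis, and joins the cycles. That theorem assumes that no cycle ends in stagnation, the other case being left to a modification of the argument.

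Our proof does not join separate cycles. We multiply the desired Arnoldi polynomials of each cycle by the residual polynomial accumulated so far, and declare the products orthonormal. Each residual polynomial of full GMRES is then divisible by the one at the latest restart, so restarting loses nothing. This one argument covers all admissible curves, with or without stagnation. The spectrum enters only as the polynomial modulo which we compute, and no earlier theorem on prescribed convergence is needed.

Several ingredients are not ours. Lemma 1.1 is the classical formula for kernel polynomials, see e.g. [4]. Lemma 1.2 is the companion matrix factorization of [1, 2] in polynomial language. Choosing the inner product to suit a given matrix is the viewpoint of Matalon and Spillane [6]. New basis vectors are taken orthogonal to all earlier cycles in [2, 9, 10] as well. The agreement with full GMRES appears in [2, Theorem 4.1] as a consequence of the construction, whereas here it is the method of proof. Our contributions are the recursion (3.1) with its divisibility argument, and Section 4.

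Section 2 derives the necessary condition and Section 3 proves that it is sufficient. Section 4 deals with the few values of $n$ that [2, Proposition 3.3] allows and Section 3 does not. For those, one part of that proposition is false and we prove the other. Arithmetic is exact, the initial guess is zero, norms are Euclidean unless stated otherwise, and $e_i$ is the $i$th unit coordinate vector.

### 1.1. Notation and preliminaries.

Let $\mathcal P_i$ be the space of complex polynomials of degree at most $i$, and let $\mathcal K_i(A,s)=\{p(A)s:p\in\mathcal P_{i-1}\}$. The $i$th GMRES residual from $s$ is the unique shortest vector in $s+A\mathcal K_i(A,s)$. It is also the unique vector of this set orthogonal to $A\mathcal K_i(A,s)$. This definition makes sense for singular $A$ too. A step *stagnates* if it leaves the residual norm unchanged.

The $i$th *Arnoldi polynomial* $\varphi_i$ has degree $i$ and a positive leading coefficient, and $\varphi_i(A)s$ is a unit vector orthogonal to $\mathcal K_i(A,s)$. It exists, and is unique, exactly when $\dim\mathcal K_{i+1}(A,s)=i+1$. We have $\varphi_0=1/\|s\|$, and the Arnoldi Hessenberg matrix $(h_{l,i})$ consists of the coefficients in

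$$z\varphi_{i-1}=\sum_{l=1}^{i+1}h_{l,i}\,\varphi_{l-1}. \tag{1.1}$$

Let $H_i$ be its leading $i\times i$ block. By (1.1), $\varphi_l(H_i)e_1=\varphi_0e_{l+1}$ for $l<i$ and $\varphi_i(H_i)e_1=0$. So $\varphi_i$ is a multiple of the characteristic polynomial of $H_i$, and its zeros are the Ritz values of step $i$.

**Lemma 1.1.** *Let $\deg\psi_l=l$ and let $\psi_0(A)s,\dots,\psi_t(A)s$ be orthonormal. The $t$th GMRES residual from $s$ is $R_t(A)s$, where*

$$R_t=\frac{\sum_{l=0}^t\overline{\psi_l(0)}\,\psi_l}{\sum_{l=0}^t|\psi_l(0)|^2},\qquad\text{and}\qquad \|R_t(A)s\|^{-2}=\sum_{l=0}^t|\psi_l(0)|^2. \tag{1.2}$$

*Proof.* For $p=\sum c_l\psi_l$ we minimize $\|p(A)s\|^2=\sum|c_l|^2$ subject to $\sum c_l\psi_l(0)=1$. The Cauchy–Schwarz inequality and its equality case give (1.2). □

In particular, a step stagnates if and only if one of its Ritz values is zero.

**Lemma 1.2.** *Let $\deg\psi_t=t$ for $0\le t<n$ and let $q$ be monic of degree $n$. In the basis $\psi_0,\dots,\psi_{n-1}$ of $\mathbb C[z]/(q)$, let $A$ be the matrix of multiplication by $z$ and let $b$ be the coordinate vector of $1$. Then $A$ is upper Hessenberg with characteristic polynomial $q$, and*

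$$\psi_t(A)b=e_{t+1},\qquad 0\le t<n.$$

*Proof.* The matrix is Hessenberg because $\deg z\psi_t=t+1$. In the monomial basis the same operator is the companion matrix of $q$. Finally, $p(A)b$ is the coordinate vector of $p$ modulo $q$. □

## 2. A necessary condition.

We write $r_0^{(k)},\dots,r_m^{(k)}$ for the residuals of cycle $k$, so that $r_0^{(1)}=b$ and $r_0^{(k+1)}=r_m^{(k)}$. The following result is [2, Theorem 2.6], with the proof of [9, Proposition 3.1].

**Theorem 2.1.** *If the last $j$ steps of a cycle stagnate, $0\le j\le m$, then so do the first $j$ steps of the next cycle.*

*Proof.* By uniqueness of the minimizer, $r_m^{(k)}=r_{m-j}^{(k)}=p(A)r_0^{(k)}$ with $p\in\mathcal P_{m-j}$ and $p(0)=1$. If $g\in\mathcal P_j$ and $g(0)=1$, then $g(A)r_m^{(k)}=(gp)(A)r_0^{(k)}$ was a candidate in step $m$ of cycle $k$. Hence it is not shorter than $r_m^{(k)}$. □

A *curve* of $N$ cycles is a family of numbers

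$$f_0^{(k)}\ge f_1^{(k)}\ge\dots\ge f_m^{(k)}>0,\qquad 1\le k\le N,$$

with $f_0^{(k+1)}=f_m^{(k)}$ for $k<N$. Let $j_k$ be the largest $j\le m$ with $f_{m-j}^{(k)}=f_m^{(k)}$, and put $j_0=d_0=0$ and

$$\delta_i^{(k)}=\big(f_i^{(k)}\big)^{-2}-\big(f_{i-1}^{(k)}\big)^{-2},\qquad d_k=\sum_{l=1}^k(m-j_l).$$

We call the curve *admissible* if it obeys Theorem 2.1, that is, if $\delta_i^{(k)}=0$ for $1\le i\le j_{k-1}$. The other steps of cycle $k$, those with $j_{k-1}<i\le m$, are called *free*.

We give step $i$ of cycle $k$ the index $d_{k-1}+i$. Since $d_k+j_k=d_{k-1}+m$, the $j_k$ stagnating steps that end cycle $k$ have the same indices as their mirror images in cycle $k+1$. The indices of the free steps run exactly once through $1,\dots,D$, where

$$D=d_{N-1}+m=Nm-(j_1+\dots+j_{N-1}).$$

## 3. Generating prescribed Arnoldi polynomials.

Ritz values and Hessenberg matrices are both encoded in the Arnoldi polynomials, so we prescribe these. Lemma 1.1 dictates their moduli at the origin. In the free steps, nothing else is required of them.

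**Theorem 3.1.** *Let an admissible curve be given, let $n>D$, and let $q$ be monic of degree $n$. For each free step, let $\varphi_i^{(k)}$ be a polynomial of degree $i$ with positive leading coefficient and $|\varphi_i^{(k)}(0)|^2=\delta_i^{(k)}$. Then there are $A\in\mathbb C^{n\times n}$ with characteristic polynomial $q$ and $b\in\mathbb C^n$ such that, in the first $N$ cycles of GMRES($m$):*

1. *$\|r_i^{(k)}\|=f_i^{(k)}$ for all $i$ and $k$;*
2. *the Arnoldi polynomial of each free step is $\varphi_i^{(k)}$;*
3. *$r_i^{(k)}$ is the residual of full GMRES in step $d_{k-1}+i$.*

*Proof.* With $R_t$ formed from $\psi_0,\dots,\psi_t$ as in (1.2), define $\psi_0,\dots,\psi_D$ successively by

$$\psi_0=1/f_0^{(1)},\qquad \psi_{d_{k-1}+i}=R_{d_{k-1}}\,\varphi_i^{(k)}\quad(j_{k-1}<i\le m). \tag{3.1}$$

Then

$$|\psi_{d_{k-1}+i}(0)|^2=\delta_i^{(k)},\qquad 1\le i\le m. \tag{3.2}$$

For a free step this holds because $R_t(0)=1$. Any other step shares its index with a stagnating step of cycle $k-1$. There the left side vanishes by induction on $k$, and the right side vanishes by admissibility.

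By (3.2) and the definition of $j_k$, either $\psi_{d_k}(0)\ne0$ or $d_k=d_{k-1}$. As $\psi_0\neq0$, it follows that $\psi_{d_k}(0)\ne0$ for all $k$. Induction in (3.1) now gives $\deg R_{d_k}=d_k$ and $\deg\psi_t=t$. Put $\psi_t=z^t$ for $D<t<n$ and take $A$ and $b$ from Lemma 1.2. By Lemma 1.1, the residuals of full GMRES are the vectors $R_t(A)b$.

Suppose that cycle $k$ starts from $s=R_d(A)b$, where $d=d_{k-1}$, and that $\|s\|=f_0^{(k)}$. This is true for $k=1$. Each of $\psi_{d+1},\dots,\psi_{d+m}$ either is a multiple of $R_d$, by (3.1), or vanishes at the origin and so drops out of (1.2). Hence *$R_d$ divides $R_{d+i}$* for $1\le i\le m$. The quotient has degree at most $i$ and value $1$ at the origin, so

$$R_{d+i}(A)b\ \in\ s+A\mathcal K_i(A,s)\ \subseteq\ b+A\mathcal K_{d+i}(A,b).$$

This vector is the shortest one in the larger set, hence also in the smaller set. Thus $r_i^{(k)}=R_{d+i}(A)b$, which is assertion 3. By (1.2) and (3.2),

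$$\|r_i^{(k)}\|^{-2}=\|s\|^{-2}+\delta_1^{(k)}+\dots+\delta_i^{(k)}=\big(f_i^{(k)}\big)^{-2},$$

which is assertion 1. Moreover $R_{d+m}=R_{d_k}$ by (3.2), so the supposition holds for cycle $k+1$.

Finally, in a free step $\varphi_i^{(k)}(A)s=\psi_{d+i}(A)b=e_{d+i+1}$. This unit vector is orthogonal to $\mathcal K_i(A,s)\subseteq\operatorname{span}\{e_1,\dots,e_{d+i}\}$, which proves assertion 2. □

**Corollary 3.2.** *A curve is generated by GMRES($m$) for some nonsingular system if and only if it is admissible. An admissible curve can be generated in every order $n>D$, with any spectrum and with any Ritz values in the free steps, provided that these include a zero exactly in the stagnating steps.*

*Proof.* Necessity is Theorem 2.1. For a step with prescribed Ritz values $\rho_1,\dots,\rho_i$, take $\varphi_i^{(k)}=c\prod_l(z-\rho_l)$ in Theorem 3.1. Here $c=(\delta_i^{(k)})^{1/2}/|\rho_1\cdots\rho_i|$ if $\delta_i^{(k)}>0$, and $c=1$ otherwise. The matrix is nonsingular whenever $q(0)\neq0$. □

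As an illustration, let $m=N=2$ and prescribe the norms $1,\,1/\sqrt2,\,1/\sqrt2$ in the first cycle and $1/\sqrt2,\,1/\sqrt2,\,1/\sqrt3$ in the second. Then $j_1=d_1=1$ and $D=3$. Choose $\varphi_1^{(1)}=z+1$, $\varphi_2^{(1)}=z^2$ and $\varphi_2^{(2)}=z^2+1$. Formula (3.1) gives the basis $1,\ z+1,\ z^2,\ (1+z/2)(z^2+1)$, and hence

$$A=\begin{bmatrix}-1&-1&-1&*\\ 1&1&-1&*\\ 0&1&-2&*\\ 0&0&2&*\end{bmatrix},\qquad b=e_1,$$

where the last column is determined by the desired spectrum.

We next recover [2, Theorem 3.1], including its explicit matrix. Let $\hat H^{(1)},\dots,\hat H^{(N)}\in\mathbb C^{(m+1)\times m}$ be upper Hessenberg, with positive subdiagonal entries and nonsingular leading $m\times m$ blocks. Fix $f_0^{(1)}>0$. For $k=1,\dots,N$, put $\varphi_0^{(k)}=1/f_0^{(k)}$, define $\varphi_1^{(k)},\dots,\varphi_m^{(k)}$ by (1.1) with the entries $h_{l,i}^{(k)}$ of $\hat H^{(k)}$, and set

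$$f_i^{(k)}=\Big(\sum_{l=0}^i|\varphi_l^{(k)}(0)|^2\Big)^{-1/2},\qquad f_0^{(k+1)}=f_m^{(k)},\qquad \gamma^{(k)}=f_m^{(k)}\big[\varphi_0^{(k)}(0),\dots,\varphi_m^{(k)}(0)\big]^*.$$

Nonsingularity of the leading blocks means that $\varphi_m^{(k)}(0)\ne0$. Hence all $j_k$ are zero, $D=Nm$ and $\gamma_{m+1}^{(k)}\ne0$. For $n>Nm$ define the $n\times(m+1)$ matrices

$$Z_1=[e_1,\dots,e_{m+1}],\qquad Z_{k+1}=[Z_k\gamma^{(k)},e_{km+2},\dots,e_{km+m+1}].$$

**Corollary 3.3.** *Let $n>Nm$. Let $H\in\mathbb C^{n\times n}$ satisfy $H[e_1,\dots,e_m]=Z_1\hat H^{(1)}$ and, for $1\le k<N$,*

$$\begin{aligned}
\gamma_{m+1}^{(k)}He_{km+1}&=Z_k\big(h_{1,1}^{(k+1)}\gamma^{(k)}-\hat H^{(k)}\gamma_{1:m}^{(k)}\big)+h_{2,1}^{(k+1)}e_{km+2},\\
He_{km+i}&=Z_{k+1}\hat H^{(k+1)}e_i,\qquad 2\le i\le m.
\end{aligned} \tag{3.3}$$

*For every unitary $V$, cycle $k\le N$ of GMRES($m$) applied to $VHV^*$ and $f_0^{(1)}Ve_1$ generates $\hat H^{(k)}$. The remaining columns of $H$ can be chosen so that $H$ is upper Hessenberg with any given spectrum.*

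*Proof.* Apply Theorem 3.1 to the data just defined. By (1.1), cycle $k$ generates $\hat H^{(k)}$. Its Arnoldi vectors are the columns of $Z_k$: the last $m$ were found in the proof of the theorem, and $r_m^{(k)}/\|r_m^{(k)}\|=Z_k\gamma^{(k)}$ by Lemma 1.1. Thus $AZ_ke_i=Z_k\hat H^{(k)}e_i$ for $i\le m$. These relations give the stated columns for $A$, the first line of (3.3) being the relation for

$$AZ_{k+1}e_1=Z_k\hat H^{(k)}\gamma^{(k)}_{1:m}+\gamma^{(k)}_{m+1}Ae_{km+1}.$$

So $A$ and $H$ share their first $Nm$ columns. The $N$ cycles use no other columns, and a unitary change of basis does not alter their Hessenberg matrices. For the last claim take $H=A$. □

The matrix $Z_k$ consists of the first $m+1$ columns of the product $\Gamma^{(1)}\cdots\Gamma^{(k-1)}$ of [2], so (3.3) agrees with [2, (3.7)–(3.10)]. Assertion 3 of Theorem 3.1 then gives [2, Theorem 4.1].

## 4. Relation with the size of the system.

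Proposition 3.3 of [2] concerns admissible curves with a strict decrease in every cycle, and it assumes $n>m$ and $n>d_N$. Since $D=d_N+j_N$, Corollary 3.2 proves it in full unless

$$d_N<n\le d_N+j_N. \tag{4.1}$$

This range is empty unless the last cycle ends in stagnation. Within it, the simultaneous prescription of Ritz values and eigenvalues is impossible in general, because the bound $n>D$ is sharp for every admissible curve.

**Proposition 4.1.** *Let an admissible curve be given, with Ritz values as in Corollary 3.2, and let $n\le D$. There are $n$ nonzero numbers such that no matrix of order $n$ with these eigenvalues generates this curve and these Ritz values, whatever the right-hand side.*

*Proof.* After discarding final cycles if necessary, we may assume $d_{N-1}<n\le d_{N-1}+m$. Consider any nonsingular system that generates the data. Its residuals are nonzero, so the Arnoldi process does not break down.

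A step with $\delta_i^{(k)}=0$ contributes nothing to (1.2). A step with $\delta_i^{(k)}>0$ is free, and it contributes $\delta_i^{(k)}\prod_l(1-z/\rho_l)$ to the numerator, where the $\rho_l$ are its Ritz values. Hence the data determine the residual polynomial of cycle $k$, which has degree $m-j_k$. It follows that $r_0^{(N)}=R(A)b$, where $R(0)=1$, $\deg R=d_{N-1}$, and $R$ depends on the data only.

Now prescribe as eigenvalues the zeros of $R(z)(1-z)^{n-d_{N-1}}$. The Cayley–Hamilton theorem gives $(I-A)^{n-d_{N-1}}r_0^{(N)}=0$. Since $n-d_{N-1}\le m$, we get $r_m^{(N)}=0$, contrary to $f_m^{(N)}>0$. □

For instance, let $m=N=2$ and $n=4$, with norms $1,\,1,\,1/\sqrt2$ in the first cycle and $1/\sqrt2,\,1/2,\,1/2$ in the second. Then $d_2=3<n$, so the hypotheses of [2, Proposition 3.3] hold. The Ritz values $\{0\}$ and $\{\mathrm i,-\mathrm i\}$ in the first cycle force $R=1+z^2/2$. If the eigenvalues are $\pm\sqrt2\,\mathrm i,\,1,\,1$, the second cycle solves the system exactly, so it cannot follow the curve.

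The assertion of [2, Proposition 3.3] about residual norms and spectrum does remain true in the range (4.1). There it can be read off for a nilpotent matrix, and a small change of inner product transfers it to any spectrum.

**Theorem 4.2.** *Let an admissible curve have a strict decrease in every cycle, and let $n>\max(m,d_N)$. Then GMRES($m$) generates this curve for a system of order $n$ with any given eigenvalues $\lambda_1,\dots,\lambda_n$.*

*Proof.* By Theorem 3.1 we may assume $n\le D$. Put $d=d_N$ and $\mu=m-j_N$. Step $\mu$ of cycle $N$ has index $d$. It does not stagnate, so $\mu>j_{N-1}$, and all earlier steps have indices below $d$.

Form the $\psi_t$ by (3.1), say with $\varphi_i^{(k)}=z^i+(\delta_i^{(k)})^{1/2}$. For $\tau\ge0$, let $A_\tau$ and $b$ be given by Lemma 1.2 for $\psi_0,\dots,\psi_{n-1}$ and $q=\prod_l(z-\tau\lambda_l)$. The matrix $A_\tau$ depends continuously on $\tau$. The proof of Theorem 3.1 applies to all steps of index below $n$, so the residual norms are correct up to and including step $\mu$ of cycle $N$. The vectors

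$$s=r_0^{(N)}=R_{d_{N-1}}(A_\tau)b,\qquad r=r_\mu^{(N)}=R_d(A_\tau)b$$

do not depend on $\tau$, and $e_{d+1}^*r\ne0$. For the remaining steps to stagnate, we need $r$ to be orthogonal to $W_\tau=A_\tau\mathcal K_m(A_\tau,s)$.

This holds for $\tau=0$. Indeed, $\psi_t(0)=0$ for $d<t<n$, so $r$ is the residual of full GMRES in step $n-1$. It is therefore orthogonal to $A_0\mathcal K_{n-1}(A_0,b)$, which is the whole range of $A_0$ because $A_0^n=0$. Moreover $A_0s,\dots,A_0^ms$ are linearly independent. They represent the polynomials $z^iR_{d_{N-1}}$ modulo $z^n$, where $R_{d_{N-1}}(0)=1$ and $1\le i\le m<n$. Hence the orthogonal projector onto $W_\tau$ is continuous at $\tau=0$, and the component $y$ of $r$ orthogonal to $W_\tau$ tends to $r$ as $\tau\to0$.

Let $w$ be the multiple of $e_{d+1}$ with $w^*r=1$, and put

$$u=\frac{\|r\|^2}{\|y\|^2}\,y-r,\qquad M=I+uw^*+wu^*.$$

Then $u^*r=0$, and $u\to0$ as $\tau\to0$. Fix $\tau>0$ so small that $M$ is positive definite, and run GMRES($m$) on $A_\tau$ and $b$ in the inner product defined by $M$.

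All candidates in steps of index below $d$ lie in $\operatorname{span}\{e_1,\dots,e_d\}$. On this space the new inner product is the Euclidean one, so those steps are unchanged. Next, $r\in s+A_\tau\mathcal K_\mu(A_\tau,s)$, and $Mr=r+u$ is a multiple of $y$, so $r$ is $M$-orthogonal to $W_\tau$. Thus $r$ is the residual in steps $\mu,\dots,m$ of cycle $N$, and $r^*Mr=\|r\|^2$ has the prescribed value.

Scaling the matrix does not change any residual. Therefore $\tau^{-1}M^{1/2}A_\tau M^{-1/2}$ and $M^{1/2}b$ generate the curve in the Euclidean norm, and this matrix has the eigenvalues $\lambda_1,\dots,\lambda_n$. □

## 5. Conclusion.

Both directions of the characterization come from multiplying polynomials. Mirroring is necessary because a residual polynomial of degree $m-j$ leaves room for another factor of degree $j$. It is sufficient because the products (3.1) have distinct degrees and can therefore be made orthonormal. For $n>D$ this prescribes the curve, the spectrum and the admissible Ritz values of the free steps in a single construction, and no smaller order allows this for every spectrum. If every cycle makes progress and the Ritz values are not prescribed, $n>\max(m,d_N)$ suffices. We do not claim that this second bound is sharp.
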